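\documentclass[reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem*{thm}{Theorem}
\newtheorem*{lemma}{Lemma}
\newtheorem*{proposition}{Proposition}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[]{On the Optimal Regularity of \\ Greedy $W_p$ Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\mu$ be a probability measure on $[0,1]$. Starting from any finite list, add points one at a time so that each step minimizes the Wasserstein distance $W_p$ between the empirical measure and $\mu$. For $p=2$ and $\mu=dx$, Steinerberger proved that the integrated counting error is at most $2n^{1/3}$ for infinitely many $n$. We prove that it is bounded uniformly in $n$ for every $\mu$ with a positive H\"older density. This is one case of an inequality for all $1<p<\infty$, which is sharp for $p \geq 2$. For all these $p$ and $\mu$, greedy sequences have discrepancy $\mathcal{O}(\log n/n)$ and converge at the optimal rate in every $W_q$, $1 \leq q \leq \infty$. For $p=1$ we obtain the rate $\sqrt{\log n}/n$ in $W_1$ with no assumption on $\mu$. The main tool is a concentration inequality in which conditional expectations are replaced by medians or $L^p$ means.
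\end{abstract}
\maketitle

\section{Introduction and Main Results}
\subsection{Motivation.}
Fix $1 \leq p<\infty$, a probability measure $\mu$ on $[0,1]$ and initial points $x_1,\dots,x_m \in [0,1]$, where $m \geq 0$. We call $(x_k)_{k=1}^{\infty}$ a \emph{greedy $W_p$ sequence} for $\mu$ if
$$ x_{n} \in \arg\min_{0 \leq z \leq 1} ~W_p\left( \frac{1}{n} \sum_{k=1}^{n-1} \delta_{x_k} + \frac{\delta_{z}}{n},~ \mu\right) \qquad \mbox{for all}~n>m.$$
Ties may be broken in any way. We write $\mu_n$ for the empirical measure of the first $n$ points, $F(x)=\mu([0,x])$, and
$$ f_n(x) = \#\left\{1 \leq k \leq n: x_k \leq x\right\}, \qquad g_n(x) = f_n(x) - nF(x).$$
The question is how small the greedy rule keeps the counting error $g_n$.

The exponent affects the sequence. If $\mu=dx$ and the initial points are $0.4$, $0.45$, $0.5$, $0.7$, then $W_2$ selects $x_5=1/10$ while $W_1$ selects $x_5=9/10$. We will see that every exponent nevertheless produces sequences of optimal regularity.

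\subsection{The quadratic case.}
When $p=2$ and $\mu=dx$, the rule minimizes $\|g_n\|_{L^2}$ and produces the sequences of Kritzinger \cite{kritzinger}, who showed that $\|g_n\|_{L^2} = \mathcal{O}(\sqrt{n})$. Steinerberger identified the two constructions and found a quantity for which these sequences do better than random points.

\begin{thm}[Steinerberger \cite{stein}] If $p=2$ and $\mu=dx$, then for infinitely many $n$
$$ \max_{0 \leq x \leq 1} \left| \int_0^x g_n(y) \,dy \right| \leq 2 n^{1/3}.$$
\end{thm}

He expected a logarithmic bound and left open whether $\mathcal{O}(1)$ is possible. Denkta\c{s} \cite{denktas} has since solved the corresponding problem on the circle. For greedy minimization of the energy of the Bernoulli kernel $B_2$, he shows that the potential is bounded and that the energy and the counting error are $\mathcal{O}(\log n)$. He describes his main tool, a chord estimate, as the circle version of an estimate for Kritzinger sequences. We have not seen the sources he cites for the interval, but in view of his work we claim no novelty for the single case $p=2$, $\mu=dx$.

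In these problems the cost is quadratic, so that each point adds a fixed function to a potential. For $p \neq 2$, or for a non-constant density, this is no longer true: the effect of a point depends on its rank among all the others.

\subsection{How regular can a sequence be?}
We call $\mu$ \emph{regular} if it has a strictly positive density $\rho$ on $[0,1]$ that is H\"older continuous with some exponent $0<\alpha \leq 1$. For regular $\mu$ and an arbitrary sequence, each of the inequalities
\begin{equation} \label{eq:lower}
\|g_n\|_{L^1} \geq c \sqrt{\log n}, \qquad \|g_n\|_{L^{\infty}} \geq c \log n
\end{equation}
holds for infinitely many $n$, with $c=c(\mu)>0$. The same is true with $nW_1(\mu_n,\mu)$ and $nW_{\infty}(\mu_n,\mu)$, respectively, on the left. For $\mu=dx$ these bounds are due to Hal\'asz \cite{halasz} and Schmidt \cite{schmidt}, and their Wasserstein form to Graham \cite[Theorems 1 and 3]{graham}. The general case follows by applying the bi-Lipschitz map $F$.

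\subsection{Optimal Regularity.}
Greedy sequences attain the orders in \eqref{eq:lower}. In Theorems 1 and 2, the implicit constants depend only on $p$, $\mu$ and $m$.

\begin{theorem} Let $1<p<\infty$ and let $\mu$ be regular. Every greedy $W_p$ sequence satisfies, for all $n \geq 2$ and $1 \leq q<\infty$,
$$ \sup_{0 \leq x \leq 1} |g_n(x)| \lesssim \log n \qquad \mbox{and} \qquad \|g_n\|_{L^q} \lesssim q\sqrt{\log n}.$$
Moreover, $W_{\infty}(\mu_n,\mu) \lesssim (\log n)/n$ and $W_q(\mu_n,\mu) \lesssim q \sqrt{\log n}/n$.
\end{theorem}

In particular, $\left|\int_0^x g_n\right| \lesssim \sqrt{\log n}$ for every such $p$ and all $n \geq 2$. Our main result finds cancellation beyond this. The integral of $g_n$ arises in \cite{stein} as the first variation of the cost. For general $p$, that role is played by the integral of $\varphi(g_n)$, where
$$ \varphi(u) = |u|^{p-1}\sgn(u), \qquad \varphi(0)=0.$$

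\begin{theorem} Let $1<p<\infty$ and let $\mu$ be regular. Every greedy $W_p$ sequence satisfies, for all $n \geq 2$,
$$ \max_{0 \leq x \leq 1} \left| \int_0^x \varphi(g_n(y)) \,dy \right| \lesssim \int_0^1 (1+|g_n(y)|)^{p-2} dy \lesssim \begin{cases} 1 & \mbox{if}~p \leq 2,\\ (\log n)^{p/2-1} & \mbox{if}~p \geq 2.\end{cases}$$
If $p \geq 2$, the left-hand side is also $\gtrsim (\log n)^{p/2-1}$ for infinitely many $n$.
\end{theorem}

For $p=2$ this says that
$$ \sup_{n \in \mathbb{N}} ~\max_{0 \leq x \leq 1} \left| \int_0^x g_n(y) \,dy \right| < \infty$$
for every regular target. At the endpoint $p=1$, the target may even be singular or have atoms.

\begin{theorem} There is an absolute constant $C$ such that, for every probability measure $\mu$ on $[0,1]$, every greedy $W_1$ sequence and all $n \geq 2$,
$$ \max_{0 \leq x \leq 1} \left| \int_0^x g_n(y) \,dy \right| \leq n \cdot W_1(\mu_n,\mu) \leq C (m+1) \sqrt{\log n}.$$
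If $\mu$ has a bounded density, then also $\sup_x |g_n(x)| \lesssim_{\mu,m} (\log n)^{3/2}$.
\end{theorem}

The bound on $W_1$ is optimal for regular $\mu$ by \eqref{eq:lower}. We do not know whether the exponent $3/2$ can be lowered to 1, or whether $\int_0^x g_n$ is bounded when $p \neq 2$.

\subsection{A concentration inequality.}
Let $\omega$ be a measure on $[0,1]$ with a positive continuous density, and let $h:[0,1] \rightarrow \mathbb{R}$ be bounded and measurable. For an interval $I$ and a level $t \in \mathbb{R}$, set
$$ e_I(t) = \int_I \varphi(h - t) \,d\omega.$$
This is additive in $I$ and non-increasing in $t$. It changes sign at the mean of $h$ over $I$ when $p=2$, and at a median when $p=1$.

Consider a finite tree of nondegenerate closed intervals with root $[0,1]$, in which the children of an interval partition it up to endpoints. We call it a \emph{balanced tree} for $h$ if each interval $B$ carries a label $k_B \in \mathbb{Z}$, the root has label 0, and
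\begin{enumerate}
\item[(T1)] $e_B(k_B - 1/2) \geq 0 \geq e_B(k_B+1/2)$ for every $B$;
\item[(T2)] among an interval and its children, any two labels differ by at most 1;
\item[(T3)] $|h - k_B| \leq 1$ in the interior of every leaf $B$.
\end{enumerate}

\begin{lemma}[Main Lemma] Let $1 \leq p<\infty$ and $L \geq 2$. If $h$ has a balanced tree with at most $L$ leaves, then for all $r \in \mathbb{N}$
$$ \omega\left\{ |h| > C_p\, r \sqrt{\log L} \right\} \leq 3^{-r}\, \omega([0,1]),$$
where $C_p$ depends only on $p$.
\end{lemma}

For $p=2$ the labels stay within $1/2$ of a martingale, and the statement is of Azuma--Hoeffding type. For other $p$ the labels need not stay close to a martingale. The order $\sqrt{\log L}$ is sharp for every $p$: take $\omega=dx$, let $h$ be half the sum of the first $N$ Rademacher functions, and label a dyadic interval on which $h$ has mean $a$ by $\lfloor a+1/2 \rfloor$. By symmetry this gives a balanced tree with $2^N$ leaves, and $|h|$ is typically of size $\sqrt{N}$.

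\subsection{Related Results.}
Greedy energy minimization on the circle was studied by Brown and Steinerberger \cite{brown} and by Pausinger \cite{pausinger}. Cl\'ement \cite{clement} gave extensive numerical evidence for the regularity of Kritzinger sequences. Cl\'ement and Steinerberger \cite{cs} proposed a greedy sampling method for general targets, based on an energy related to $W_1$. The closest work is that of Denkta\c{s} \cite{denktas}, which also treats a class of convex kernels. The idea of cutting an interval at the point most recently inserted in it, which we use in \S 2.2, already appears in the proof of his chord estimate. Our proof of the Main Lemma borrows three classical devices: the heavy and light children of Sleator and Tarjan \cite{sleator}, a discrete version of Tanaka's formula for local time, and the John--Nirenberg argument \cite{jn} under a weak hypothesis, as in Str\"omberg \cite{stromberg}.

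\section{Proofs}
In \S 2.1 we turn the greedy rule into two integral inequalities, and in \S 2.2 we use them to build a balanced tree for a multiple of $g_n$. Estimates for arbitrary balanced trees are proved in \S 2.3 and \S 2.4. The theorems follow in \S 2.5--2.7.

We will repeatedly use the \emph{reflection} that replaces $h(x)$ by $-h(1-x)$, reflects $\omega$ and all intervals, and changes the sign of all labels and levels. It takes balanced trees to balanced trees.

\subsection{The First Variation.}
Let $Q(s)=\inf\{x \in [0,1]: F(x) \geq s\}$ be the quantile function of $\mu$. Let $\nu$ be another probability measure on $[0,1]$, with distribution function $F_{\nu}$ and quantile function $Q_{\nu}$. Then $W_p(\nu,\mu)^p = \int_0^1 |Q_{\nu}-Q|^p ds$, see \cite[\S 2.2]{villani}. We have
$$ |Q_{\nu}(s) - Q(s)|^p = |1-Q(s)|^p + p\int_{Q_{\nu}(s)}^1 \varphi(Q(s)-x)\,dx,$$
and $Q_{\nu}(s) \leq x$ if and only if $s \leq F_{\nu}(x)$. Integrating in $s$ and subtracting the same identity for $\nu=\mu$ gives
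\begin{equation} \label{eq:cost}
W_p(\nu,\mu)^p = \int_0^1 \Gamma(x,F_{\nu}(x))\,dx, \qquad \Gamma(x,u) = p\int_{F(x)}^u \varphi(Q(s)-x)\,ds.
\end{equation}
Adding a point at $z$ raises the counting function by 1 on $[z,1]$. Hence, for $j>m$, the point $x_j$ minimizes $z \mapsto \int_z^1 V_j(x)\,dx$, where
$$ V_j(x) = j\int_{f_{j-1}(x)/j}^{(f_{j-1}(x)+1)/j} \varphi\big(j(Q(s)-x)\big)\,ds.$$
Since $f_j(x) - f_{j-1}(x) \in \{0,1\}$, every $s$ in the range of integration satisfies
\begin{equation} \label{eq:range}
|j(s-F(x)) - g_j(x)| \leq 1.
\end{equation}
Write $M_j = \sup_x |g_j(x)|$. We claim that, for a suitable measure $\omega$ and suitable numbers $\kappa_j$,
\begin{equation} \label{eq:sandwich}
\varphi(g_j - \kappa_j)\,d\omega \leq V_j \,dx \leq \varphi(g_j+\kappa_j)\,d\omega.
\end{equation}

Suppose first that $p=1$ and $\mu$ is arbitrary. Then $\sgn(Q(s)-x) = \sgn(s-F(x))$ for almost every $(x,s)$. By \eqref{eq:range}, the claim holds with
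$$ d\omega = dx, \qquad \kappa_j=1.$$
Suppose next that $p>1$ and $\mu$ is regular. The mean value theorem gives $s-F(x) = \rho(\xi)(Q(s)-x)$ with $|\xi - x| \leq |Q(s)-x| \lesssim (M_j+1)/j$. Therefore
$$ \left| j\rho(x)(Q(s)-x) - g_j(x) \right| \leq 1 + (M_j+1)\left| \frac{\rho(x)}{\rho(\xi)} - 1 \right|.$$
As $\varphi$ is increasing and homogeneous of degree $p-1$, the claim holds with
\begin{equation} \label{eq:kappa}
d\omega = \rho^{1-p}dx, \qquad \kappa_j = 1 + C_{\mu} (M_j+1)\left(\frac{M_j+1}{j}\right)^{\alpha}.
\end{equation}

In both cases we set $K_n = \max\{m+1,\kappa_1,\dots,\kappa_n\}$. The minimality of $x_j$ and \eqref{eq:sandwich} show that, for $m<j \leq n$ and $0 \leq y \leq x_j \leq y' \leq 1$,
\begin{equation} \label{eq:greedy}
\int_y^{x_j} \varphi(g_j+K_n)\,d\omega \geq 0 \geq \int_{x_j}^{y'} \varphi(g_j-K_n)\,d\omega.
\end{equation}

We record one more fact. If $\mu$ has a bounded density, then
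\begin{equation} \label{eq:spike}
\left|\left\{x: |g_n(x)| \geq M_n/3\right\}\right| \gtrsim_{\mu} M_n/n.
\end{equation}
Indeed, choose $x$ with $M=|g_n(x)| \geq 2M_n/3$. If $g_n(x)=M$, then $n(1-F(x)) \geq M$, and $g_n \geq M/2$ on an interval of $\mu$-measure $M/(2n)$ starting at $x$. If $g_n(x)=-M$, then $nF(x) \geq M$, and we use an interval ending at $x$.

\subsection{Building the Tree.}
The inequalities \eqref{eq:greedy} involve all times up to $n$. We now convert them into a statement about the single function $g_n$.

\begin{proposition} In both cases of \S 2.1, the function $h = g_n/(2K_n)$ has a balanced tree with at most $2n+1$ leaves.
\end{proposition}
\begin{proof}
Write $K=K_n$ and $Z = \{x_j: m<j \leq n\}$. Call $[a,b]$ a \emph{$k$-cell} if
$$ e_{[a,y]}(k+1/2) \leq 0 \leq e_{[y,b]}(k-1/2) \qquad \mbox{for all}~y \in [a,b].$$
A $k$-cell satisfies (T1) with label $k$.

\textit{Step 1: $[0,1]$ is a $0$-cell.} We prove $e_{[0,y]}(1/2) \leq 0$ by induction on the size of $Z \cap [0,y)$. If this set is empty, then $g_n \leq m \leq K$ on $(0,y)$ and we are done. Otherwise let $j \leq n$ be the largest index with $x_j<y$, so that $j>m$. On $(x_j,y)$ we have $g_n = g_j-(n-j)F \leq g_j$, so $e_{[x_j,y]}(1/2) \leq 0$ by \eqref{eq:greedy}. The induction hypothesis applies to $[0,x_j]$.

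The inequality $e_{[y,1]}(-1/2) \geq 0$ follows by induction on the size of $Z \cap (y,1]$. If this set is empty, then $g_n \geq -m$ on $(y,1)$. Otherwise take the largest $j \leq n$ with $x_j>y$ and use $g_n = g_j+(n-j)(1-F) \geq g_j$ on $(y,x_j)$.

\textit{Step 2: the last point in an interval.} Suppose $(a,b)$ meets $Z$. Let $j \leq n$ be the largest index with $x_j \in (a,b)$, and put $z=x_j$. On $(a,b)$ the function $f_n-f_j$ is constant, so $g_n-g_j$ is non-increasing. Let $2K\tau$ be its value at $z$. Then $g_n - 2K\tau \geq g_j$ on $(a,z)$ and $g_n-2K\tau \leq g_j$ on $(z,b)$. By \eqref{eq:greedy},
\begin{equation} \label{eq:split}
e_{[y,z]}(\tau-1/2) \geq 0 \geq e_{[z,y']}(\tau+1/2) \qquad \mbox{for}~a \leq y \leq z \leq y' \leq b.
\end{equation}

\textit{Step 3: subdividing a cell.} Let $[a,b]$ be a $k$-cell whose interior meets $Z$, and take $z$ and $\tau$ from Step 2. Suppose that $\tau \geq k$. Then $[a,z]$ is a $k$-cell by \eqref{eq:split}. Moreover,
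$$ e_{[z,y]}(k+3/2) \leq 0 \qquad \mbox{for all}~y \in [z,b].$$
If $\tau \leq k+1$, this follows from \eqref{eq:split}. If $\tau>k+1$, then \eqref{eq:split} gives $e_{[a,z]}(k+1/2) \geq 0$, and so
$$ e_{[z,y]}(k+3/2) \leq e_{[z,y]}(k+1/2) = e_{[a,y]}(k+1/2) - e_{[a,z]}(k+1/2) \leq 0.$$
Now let $z'$ maximize the continuous function $y \mapsto e_{[z,y]}(k+1/2)$ on $[z,b]$. Then
$$ e_{[y,z']}(k+1/2) \geq 0 \geq e_{[z',y']}(k+1/2) \qquad \mbox{for}~z \leq y \leq z' \leq y' \leq b.$$
Thus $[z,z']$ is a $(k+1)$-cell and $[z',b]$ is a $k$-cell. We take $[a,z]$, $[z,z']$, $[z',b]$ as the children of $[a,b]$, with labels $k,k+1,k$, and discard degenerate ones. This argument used only \eqref{eq:split} and the definition of a cell. If $\tau<k$, its reflection gives children with labels $k,k-1,k$. In both cases (T2) holds.

\textit{Step 4: the leaves.} Start from $[0,1]$ and subdivide for as long as possible. Each subdivision turns a new point of $Z$ into an endpoint and adds at most two leaves. So we stop with at most $2n+1$ leaves. Let $[a,b]$ be a leaf with label $k$. Its interior contains only initial points, and hence
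$$ h(y) \leq h(x)+\frac{m}{2K} \leq h(x) + \frac12 \qquad \mbox{for}~a<x<y<b.$$
If $h(y)>k+1$ at an interior point $y$, then $h>k+1/2$ on $(a,y)$, which contradicts $e_{[a,y]}(k+1/2) \leq 0$. If $h(y)<k-1$, then $h<k-1/2$ on $(y,b)$, which contradicts $e_{[y,b]}(k-1/2) \geq 0$. This proves (T3).
\end{proof}

\subsection{A Monotonicity Lemma.}
For $p>1$, an interval with a large label is exponentially small with respect to the measure
$$ d\sigma = (1+|h|)^{p-2}d\omega.$$
We prove this by finding a quantity that decreases along the tree, and we draw two consequences. Write $\sigma_0=\sigma([0,1])$.

\begin{lemma}[Monotonicity Lemma] Let $p>1$. There is $\gamma=\gamma(p)>1$ such that, if $h$ has a balanced tree with at most $L$ leaves, then
\begin{equation} \label{eq:exp}
\int_0^1 \gamma^{|h|/3}\, d\omega \lesssim_p L \sigma_0
\end{equation}
and, for every interval $I \subset [0,1]$ and every $0<\varepsilon \leq 1/2$,
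\begin{equation} \label{eq:interval}
|e_I(0)| \lesssim_{p,\varepsilon} \sigma_0^{\varepsilon}\, \sigma(I)^{1-\varepsilon}.
\end{equation}
\end{lemma}
\begin{proof}
Put $d_B(t) = e_B(t)-e_B(t+1)$. Since $p>1$, the difference $\varphi(u)-\varphi(u-1)$ is comparable to $(1+|u|)^{p-2}$, uniformly in $u \in \mathbb{R}$. Using $|p-2| \leq p$, we obtain
\begin{equation} \label{eq:d}
(1+|t|)^{-p}\sigma(B) \lesssim d_B(t) \lesssim (1+|t|)^{p}\sigma(B).
\end{equation}
We also obtain $d_B(t) \leq C_0\, d_B(t-1)$ for some $C_0=C_0(p)$. Let $\gamma = 1+1/C_0$ and
$$ J(B) = \sup\left\{ \gamma^t e_B(t): t \in \mathbb{Z}+1/2, ~ t \leq k_B-3/2 \right\}.$$
At $t=k_B-1/2$, property (T1) gives $e_B(t) \leq d_B(t) \leq C_0(e_B(t-1)-e_B(t))$, that is, $\gamma^t e_B(t) \leq \gamma^{t-1}e_B(t-1)$. So $J(B)$ does not change if we also allow $t=k_B-1/2$ in the supremum.

Let $B'$ be a child of $B$, and let $t \leq k_{B'}-3/2$ be a half-integer. By (T2) and (T1), every sibling $B''$ of $B'$ has $e_{B''}(t) \geq 0$, and so $e_{B'}(t) \leq e_B(t)$. By (T2) we also have $t \leq k_B-1/2$. It follows that
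$$ J(B') \leq J(B).$$
At the root, $e_{[0,1]}(t) \leq e_{[0,1]}(t) - e_{[0,1]}(1/2) \lesssim (1+|t|)^{p+1}\sigma_0$ for negative half-integers $t$, by \eqref{eq:d}. Hence $J([0,1]) \lesssim \sigma_0$. For any $B$ in the tree, (T1) and \eqref{eq:d} give
$$ J(B) \geq \gamma^{k_B-3/2}\, d_B(k_B-3/2) \gtrsim \gamma^{k_B}(1+|k_B|)^{-p}\sigma(B).$$
Combining these bounds, and using the reflection when $k_B<0$, we get
\begin{equation} \label{eq:label}
\gamma^{|k_B|/2}\,\sigma(B) \lesssim \sigma_0 \qquad \mbox{for every}~B~\mbox{in the tree}.
\end{equation}
On a leaf, (T3) gives $\sigma(B) \geq \omega(B)/(2+|k_B|)$, so that $\int_B \gamma^{|h|/3}d\omega \lesssim \sigma_0$. Summing over the leaves proves \eqref{eq:exp}.

We turn to \eqref{eq:interval}, with $I=[a,b]$. Starting from the root, replace an interval by its children whenever it is not a leaf and has $a$ or $b$ in its interior. Let $B$ be a member of the resulting partition that overlaps $I$. Then $B \subset I$ or $B$ is a leaf. In either case
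$$ |e_{B \cap I}(0)| \lesssim (1+|k_B|)^{p+1}\sigma(B \cap I).$$
For $B \subset I$ this follows from \eqref{eq:d} and $e_B(-|k_B|-1/2) \geq 0 \geq e_B(|k_B|+1/2)$. For a leaf it follows from $|\varphi(h)| \leq (2+|k_B|)(1+|h|)^{p-2}$.

For $a<x<b$ let $\delta(x) = \min\{\sigma([a,x]),\sigma([x,b])\}$. If $x \in B$ and $B$ is not the root, then the parent of $B$ contains $x$ and one of $a,b$. Its $\sigma$-measure is therefore at least $\delta(x)$. Applying \eqref{eq:label} to the parent and using (T2), we find
$$ (1+|k_B|)^{p+1} \lesssim_{p,\varepsilon} (\sigma_0/\delta(x))^{\varepsilon}.$$
This is also true when $B$ is the root. Summing over $B$ yields
$$ |e_I(0)| \lesssim \int_I \left(\frac{\sigma_0}{\delta(x)}\right)^{\varepsilon} d\sigma(x) = 2\int_0^{\sigma(I)/2} \left(\frac{\sigma_0}{u}\right)^{\varepsilon}du \lesssim \sigma_0^{\varepsilon}\,\sigma(I)^{1-\varepsilon}. \qedhere$$
\end{proof}

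\subsection{Proof of the Main Lemma.}
The idea is that if $h$ reaches height $\lambda$ on a large set, then each of about $\lambda$ levels must be visited about $\lambda$ times on the way down the tree, while only $\log_2 L$ visits are available in total. Constants in this section depend only on $p$.

\begin{proof}
Let $N=\log_2 L \geq 1$. Among the children of each interval that is not a leaf, choose one with the largest number of leaves below it and call it \emph{heavy}. The other children are \emph{light}. A light child has at most half as many leaves as its parent. Hence almost every point lies in at most $N$ light intervals.\\

\textbf{Fact.} \textit{For every interval $B_0$ of the tree and every integer $\lambda \geq 1$,}
$$ \frac{\omega\{x \in B_0: |h-k_{B_0}|>2\lambda+2\}}{\omega(B_0)} \lesssim \frac{\sqrt{N}}{\lambda}\left(1+\frac{1}{\lambda^{p}\,\omega(B_0)}\int_{B_0}|h-k_{B_0}|^p\,d\omega\right).$$

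\begin{proof}[Proof of the Fact.]
We work in the subtree with root $B_0$. After subtracting $k_{B_0}$ from $h$ and from all labels, and rescaling $\omega$, we may assume $k_{B_0}=0$ and $\omega(B_0)=1$. By reflection it suffices to estimate the measure of $E=\{x \in B_0: h>2\lambda+2\}$.

By (T2), we can assign to each interval that is not a leaf a half-integer $t$, its \emph{type}, such that its children have labels in $\{t-1/2,t+1/2\}$. Let $A_t$ be the sum of the $\omega$-measures of all light children of intervals of type $t$. Then
$$ \sum_t A_t \leq N.$$
Fix $t \in T= \{1/2,3/2,\dots,\lambda-1/2\}$ and set
$$ w_B(t) = e_B(t-1)-e_B(t+1).$$
This is non-negative and additive in $B$. For an interval $B$ with children $B'$, consider
$$ \Delta_B = \sum_{B'} e_{B'}(t)_+ - e_B(t)_+, \qquad \mbox{where}~u_+=\max\{u,0\}.$$
If the type of $B$ is not $t$, then by (T1) the numbers $e_{B'}(t)$ are all $\geq 0$ or all $\leq 0$, so $\Delta_B=0$. If the type is $t$, then $e_{B'}(t-1) \geq 0 \geq e_{B'}(t+1)$, so $|e_{B'}(t)| \leq w_{B'}(t)$. The positive part of the heavy term is at most $e_B(t)_+$ plus the negative parts of the light terms. Therefore
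\begin{equation} \label{eq:tanaka}
\Delta_B \leq \sum_{B'~\mathrm{light}} |e_{B'}(t)| \leq \sum_{B'~\mathrm{light}} w_{B'}(t).
\end{equation}

Let $\theta=\lambda^{p-1}/\sqrt{N}$, and call $B$ \emph{bad} if $w_B(t)>\theta\,\omega(B)$. Descend from $B_0$ and stop on each branch at the first interval that is bad or a leaf. This gives a partition $\mathcal{P}$ of $B_0$. By additivity, the bad members of $\mathcal{P}$ satisfy
$$ \sum w_B(t) \leq w_{B_0}(t) \qquad \mbox{and} \qquad \sum \omega(B) \leq w_{B_0}(t)/\theta.$$
Sum $\Delta_B$ over the intervals that were subdivided in this descent. The sum telescopes, and $e_{B_0}(t)_+=0$ because $t \geq 1/2$. Each light child that occurs in \eqref{eq:tanaka} either has $w_{B'}(t) \leq \theta\,\omega(B')$ or is a bad member of $\mathcal{P}$. We conclude that
$$ \sum_{B \in \mathcal{P}} e_B(t)_+ \leq \theta A_t + w_{B_0}(t).$$
A member $B$ of $\mathcal{P}$ that is not bad is a leaf. If its interior meets $E$, then $h>2\lambda$ throughout its interior by (T3), and so $e_B(t) \geq \lambda^{p-1}\omega(B)$. Thus
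$$ \omega(E) \leq \frac{w_{B_0}(t)}{\theta} + \frac{\theta A_t + w_{B_0}(t)}{\lambda^{p-1}}.$$
We now sum over the $\lambda$ levels $t \in T$. With $S=\lambda^{1-p}\sum_{t \in T} w_{B_0}(t)$, this gives
$$ \lambda\,\omega(E) \leq S\sqrt{N}+\sqrt{N}+S.$$
The sum defining $S$ also telescopes:
\begin{align*}
S &= \lambda^{1-p}\big(e_{B_0}(-1/2)+e_{B_0}(1/2)-e_{B_0}(\lambda-1/2)-e_{B_0}(\lambda+1/2)\big)\\
&\leq 4\int_{B_0}\left(2+\frac{|h|}{\lambda}\right)^{p-1}d\omega \lesssim 1+\lambda^{-p}\int_{B_0}|h|^p\,d\omega. \qedhere
\end{align*}
\end{proof}

Let $\Lambda$ be the smallest positive integer such that
\begin{equation} \label{eq:Lambda}
\omega\{x \in B: |h-k_B|>\Lambda\} \leq \omega(B)/4 \qquad \mbox{for every}~B~\mbox{in the tree}.
\end{equation}
It exists because $h$ is bounded and the tree is finite. We claim that, for every $B$ and every integer $r \geq 0$,
\begin{equation} \label{eq:jn}
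\omega\{x \in B: |h-k_B|>(2\Lambda+1)r\} \leq 3^{-r}\omega(B).
\end{equation}
Let $B_1,B_2,\dots$ be the maximal descendants of $B$ with $|k_{B_i}-k_B| \geq 2\Lambda+1$. By (T2), equality holds for each of them. By \eqref{eq:Lambda} for $B_i$, we have $|h-k_B|>\Lambda$ on at least three quarters of $B_i$. Then \eqref{eq:Lambda} for $B$ gives $\sum_i \omega(B_i) \leq \omega(B)/3$. Almost every point of $B$ outside the $B_i$ lies in a leaf whose label is within $2\Lambda$ of $k_B$, and there $|h-k_B| \leq 2\Lambda+1$. So for $r \geq 1$ the set in \eqref{eq:jn} is contained, up to a null set, in
$$ \bigcup_i \left\{x \in B_i: |h-k_{B_i}|>(2\Lambda+1)(r-1)\right\}.$$
The claim follows by induction on $r$.

It remains to show that $\Lambda \lesssim \sqrt{N}$. We may assume $\Lambda \geq 5$. Let $\lambda = \lfloor (\Lambda-3)/2 \rfloor$, so that $\lambda \geq \Lambda/6$ and $2\lambda+2 \leq \Lambda-1$. By \eqref{eq:jn}, every $B$ satisfies $\int_B|h-k_B|^p d\omega \lesssim \Lambda^p\omega(B)$. By the minimality of $\Lambda$ and the Fact, some $B$ satisfies
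$$ \frac14 < \frac{\omega\{x \in B: |h-k_B|>\Lambda-1\}}{\omega(B)} \lesssim \frac{\sqrt{N}}{\Lambda}.$$
Hence $\Lambda \lesssim \sqrt{N}$, and \eqref{eq:jn} for the root is the Main Lemma.
\end{proof}

\subsection{Proof of Theorem 1}
\begin{proof}
Let $n \geq 2$ and $h=g_n/(2K_n)$. The measure $\omega$ in \eqref{eq:kappa} is comparable to $dx$. The Proposition and the Main Lemma give
\begin{equation} \label{eq:Lq}
\|g_n\|_{L^q} \lesssim q K_n\sqrt{\log n}
\end{equation}
and $\sigma_0 \leq \int(1+|h|)^p d\omega \lesssim (\log n)^{p/2} \lesssim n$. From \eqref{eq:spike} and \eqref{eq:exp} we then get
$$ \frac{M_n}{n}\,\gamma^{M_n/(18K_n)} \lesssim \int_0^1 \gamma^{|h|/3}d\omega \lesssim n^2,$$
and therefore
\begin{equation} \label{eq:sup}
M_n \lesssim K_n\log n.
\end{equation}
The constants in \eqref{eq:Lq} and \eqref{eq:sup} depend only on $p$ and $\mu$. We must show that $K_n$ is bounded. For this we need a rough bound on $M_n$, which we obtain by comparing the greedy point with a random one.

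Let $\beta=\min\{p-1,1/2\}$. The function $u \mapsto \Gamma(x,u)$ in \eqref{eq:cost} is convex and vanishes at $u=F(x)$. Since $Q$ is Lipschitz, its derivative $p\,\varphi(Q(u)-x)$ is $\beta$-H\"older, uniformly in $x$. Let $n>\max\{m,1\}$, let $z$ be a random point with law $\mu$, and put $U=(f_{n-1}(x)+\mathbf{1}_{z \leq x})/n$. Then $|U-\mathbb{E}U| \leq 1/n$ and
$$ \mathbb{E}U = \frac{n-1}{n}\cdot\frac{f_{n-1}(x)}{n-1}+\frac1n\cdot F(x).$$
A first order Taylor expansion at $\mathbb{E}U$, followed by convexity, gives
$$ \mathbb{E}\,\Gamma(x,U) \leq \Gamma(x,\mathbb{E}U)+\frac{C}{n^{1+\beta}} \leq \frac{n-1}{n}\,\Gamma\left(x,\frac{f_{n-1}(x)}{n-1}\right)+\frac{C}{n^{1+\beta}}.$$
Integrate in $x$. The greedy point does at least as well as the average point, so
$$ n\,W_p(\mu_n,\mu)^p \leq (n-1)\,W_p(\mu_{n-1},\mu)^p + Cn^{-\beta}.$$
Summing shows that $W_p(\mu_n,\mu)^p \lesssim n^{-\beta}$. By \eqref{eq:spike},
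$$ \left(\frac{M_n}{n}\right)^2 \lesssim \frac{\|g_n\|_{L^1}}{n} = W_1(\mu_n,\mu) \leq W_p(\mu_n,\mu) \lesssim n^{-\beta/p}.$$
In the definition \eqref{eq:kappa} of $\kappa_n$, we use this bound for the last factor and \eqref{eq:sup} for the factor $M_n+1$. For all $n \geq n_0(p,\mu,m)$ we obtain
$$ \kappa_n \leq 1+CK_n\, n^{-\alpha\beta/(2p)}\log n \leq 1+\frac{K_n}{2}.$$
Since $K_n=\max\{K_{n-1},\kappa_n\}$, for such $n$ either $K_n=K_{n-1}$ or $K_n \leq 2$. The earlier values are controlled by $M_j \leq j$. Hence $K_n \lesssim 1$, and \eqref{eq:Lq} and \eqref{eq:sup} are the asserted bounds on $g_n$.

Finally, let $\ell \geq 1$ be the Lipschitz constant of $Q$, so that $|Q(s)-x| \leq \ell|s-F(x)|$. Formula \eqref{eq:cost} with exponent $q$ gives $W_q(\mu_n,\mu) \leq \ell\,\|g_n\|_{L^q}/n$. Letting $q \rightarrow \infty$ gives $W_{\infty}(\mu_n,\mu) \leq \ell M_n/n$.
\end{proof}

\subsection{Proof of Theorem 2}
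\begin{proof}
We keep the notation of \S 2.5. The estimate \eqref{eq:interval} concerns $d\omega$, and we have to pass to $dy=\eta\,d\omega$, where $\eta=\rho^{p-1}$ is $\alpha$-H\"older. Fix $x$. For $i \geq 0$ let $\mathcal{D}_i$ be the partition of $[0,x]$ into $2^i$ equal intervals. Let $\eta_i$ be the step function that agrees with $\eta$ at the left endpoint of each of them, and put $\eta_{-1}=0$. Then $\eta_i \rightarrow \eta$ uniformly, and $\eta_i-\eta_{i-1}$ is a constant of size $\lesssim 2^{-i\alpha}$ on each $I \in \mathcal{D}_i$. By \eqref{eq:interval} with $\varepsilon=\alpha/2$ and H\"older's inequality,
$$ \left|\int_0^x \varphi(h)\,dy\right| \lesssim \sum_{i \geq 0}2^{-i\alpha}\sum_{I \in \mathcal{D}_i}|e_I(0)| \lesssim \sum_{i \geq 0}2^{-i\alpha}\,2^{i\alpha/2}\sigma_0 \lesssim \sigma_0.$$
Since $g_n=2K_nh$ and $1 \leq K_n \lesssim 1$, this is the first inequality of the theorem. The second is trivial for $p \leq 2$ and follows from Theorem 1 for $p>2$.

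For the lower bound, let $p \geq 2$ and $P_n=\max_x|\int_0^x\varphi(g_n)\,dy|$. The difference $g_{n+1}-g_n$ equals $-F$ to the left of $x_{n+1}$ and $1-F$ to its right. So $\varphi(g_{n+1})-\varphi(g_n)$ has a constant sign on each side. As $|\varphi(u+v)-\varphi(u)| \gtrsim |v||u|^{p-2}$, we get
$$ 3(P_n+P_{n+1}) \geq \int_0^1|\varphi(g_{n+1})-\varphi(g_n)|\,dy \gtrsim \int_0^1\min\{F,1-F\}\,|g_n|^{p-2}\,dy.$$
By \eqref{eq:lower} and Theorem 1, infinitely many $n$ satisfy $\|g_n\|_{L^1} \gtrsim \sqrt{\log n} \gtrsim \|g_n\|_{L^2}$. For these $n$, the Paley--Zygmund inequality shows that $|g_n| \gtrsim \sqrt{\log n}$ on a set of measure $\gtrsim 1$. The integral of $\min\{F,1-F\}$ over such a set is $\gtrsim 1$. Hence $P_n+P_{n+1} \gtrsim (\log n)^{p/2-1}$.
\end{proof}

\subsection{Proof of Theorem 3}
\begin{proof}
Here $\omega=dx$ and $K_n=m+1$. The Proposition and the Main Lemma give an absolute constant $C$ such that
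$$ \left|\left\{x: |g_n(x)|>C(m+1)\,r\sqrt{\log n}\right\}\right| \leq 3^{-r} \qquad \mbox{for all}~r \in \mathbb{N}.$$
Since $nW_1(\mu_n,\mu)=\|g_n\|_{L^1}$, summing over $r$ proves the first assertion. Now suppose that $\mu$ has a bounded density and $M_n \geq 1$. By \eqref{eq:spike}, we have $|g_n| \geq M_n/3$ on a set of measure at least $c/n$. Choosing $r \lesssim \log n$ with $3^{-r}<c/n$ gives $M_n \lesssim (\log n)^{3/2}$.
\end{proof}

\textbf{Remark.} Once $K_n$ is known to be bounded, the greedy rule enters only through \eqref{eq:greedy}. This covers some discretized rules as well. Fix $a_{n,i} \in [(i-1)/n,i/n]$, and choose $x_n$ to minimize $\sum_{i=1}^n|y_i-a_{n,i}|^p$, where $y_1 \leq \dots \leq y_n$ are the first $n$ points in increasing order. The computation of \S 2.1 then gives
$$V_n(x)=\varphi\big(n(a_{n,f_{n-1}(x)+1}-x)\big),$$
so \eqref{eq:sandwich} holds with $\mu=\omega=dx$ and $\kappa_n=1$. These sequences therefore satisfy the bounds of Theorems 1 and 2 when $p>1$, and those of Theorem 3 when $p=1$.

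\end{document}
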